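\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm,algorithmic,enumitem}
\setenumerate[1]{label=(\roman*)}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
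\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Riid}{R^{\mathrm{iid}}}
\newcommand{\Robl}{R^{\mathrm{obl}}}
\newcommand{\Rnona}{R^{\mathrm{nona}}}
\newcommand{\Rant}{R^{\mathrm{ant}}}

\title{Adversaries in Online Learning Compared:\\
from oblivious to anticipatory play under partial feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the adversaries of online learning by the regret that they can force. Pokutta and Xu separate adversaries that see the learner's current randomness from those that do not. We measure the amount seen by an information budget $B$, and consider any problem with $N$ actions in which the learner observes at least its own loss. For every budget and horizon $T$ we characterize the minimax regret, up to one logarithmic factor and an additive term of order $\sqrt{kT}$, where $k\approx B+\ln N+\ln\ln T$.

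The characterization yields a reduction between adversaries. Suppose that regret can be kept below $R(n)$ for $n$ rounds, with probability $0.99$, on every sequence fixed in advance. Then regret $O(kR(T/k)+\sqrt{kT})$ is achievable against all adversaries with budget $B$, and with probability $1-e^{-B}$ against all adaptive adversaries. In particular, adaptivity costs only a logarithmic factor beyond the $\sqrt T$ scale, whatever the feedback. This does not follow from the known general bounds: we show that the upper bound by the decision-estimation coefficient and the lower bounds by stochastic instances can each be off by a factor of nearly $T^{1/4}$.
\end{abstract}

\section{Introduction}

This paper asks how much the regret in online learning depends on the kind of adversary. An \emph{oblivious} adversary fixes its sequence before play starts. An \emph{adaptive} adversary reacts to the learner's past actions. An \emph{anticipatory} adversary may also react to the randomness that the learner draws in the current round. Pokutta and Xu \cite{PX} isolated the last distinction and showed that overlooking it invalidates a method for robust optimization from \cite{BHKM}. They call a learner \emph{weak} if it withstands adaptive adversaries and \emph{strong} if it withstands anticipatory ones.

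These distinctions matter whenever a learner is used as a subroutine. In robust optimization and adversarial training one solves
\[
\min_{x\in\X}\ \max_{u\in\U}\ f(x,u)
\]
by feeding a learner with the outputs of another algorithm. Such inputs are not fixed in advance, and they may be correlated with the learner's random draws. Two questions follow. What does a given amount of anticipation cost? And does a guarantee against the weakest adversary imply one against the stronger ones?

With full information, the step from oblivious to adaptive adversaries is classical \cite[Lemma~4.1]{CBL}. With partial feedback that argument breaks down. The learner's knowledge now depends on its own past draws, and an adaptive adversary can see what has been left unexplored. Guarantees against such adversaries have therefore required new algorithms for one problem after another \cite{ACFS,DH,AR,LLWZ,ZL}. We show that the step is always possible when the learner sees its own loss, and that it extends to adversaries with limited anticipation.

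\paragraph{Contribution.} Our results are the following.

\emph{A reduction between adversaries.} Let $\Robl_n$ be the least regret that can be maintained for $n$ rounds, with probability $0.99$, against oblivious adversaries. Let $\Rant_T(B)$ be the same quantity for adaptive adversaries that also anticipate $B$ nats of the learner's randomness. Our main result, Theorem~\ref{thm:main}, is that
\[
\Rant_T(B)\le C\Bigl(k\,\Robl_{\lceil T/k\rceil}+\sqrt{kT}\Bigr),
\qquad k\approx B+\ln N+\ln\ln T,
\]
for a universal constant $C$. The same regret is achievable with probability $1-e^{-B}$ against adaptive adversaries. No convexity or regularity is assumed, and the number of outcomes plays no role.

\emph{The minimax regret for every budget.} We introduce a deterministic game of perfect information, the \emph{forecast game}. Its value determines $\Rant_T(B)+\sqrt{kT}$ within a factor $O(\ln(NT))$, for all $B\ge0$ (Theorem~\ref{thm:char}). The case $B=0$ is the usual adaptive adversary.

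\emph{Branching simulation.} The main difficulty is that a learner may behave arbitrarily on a small set of its random draws, so that averaging over the draws destroys its guarantee. We instead average over a population of copies in which a copy that has spent too much is replaced by two fresh ones.

\emph{Separations.} We show that i.i.d.\ outcomes can be polynomially easier than oblivious ones, so the reduction cannot start from stochastic learners. The same family of examples shows that the decision-estimation coefficient can overestimate the regret polynomially.

The results concern regret and not running time: the final learner is obtained from the minimax theorem. All proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:ro} gives an application to robust optimization.

\section{Preliminaries and motivation}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$, and $\Delta(S)$ for the distributions on $S$. A \emph{problem} consists of a set $\X$ of $N\ge2$ actions, a finite set $\Y$ of outcomes, a loss $f:\X\times\Y\to[0,1]$ and a feedback map $o$ on $\X\times\Y$. We extend $f$ linearly to distributions. In round $t$ the learner plays
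\[
x_t=\cL(x_1,o_1,\dots,x_{t-1},o_{t-1},\xi_t),
\]
where the $\xi_t$ are independent and uniform on $[0,1]$. An outcome $y_t$ occurs, and the learner sees $o_t=o(x_t,y_t)$. We always require that $\xi_t$ is independent of $(\xi_{<t},y_{<t})$. As in \cite{PX}, the sequence $\{y_t\}$ is \emph{non-oblivious non-anticipatory} (NONA), or simply adaptive, if $\xi_t$ is independent of $(\xi_{<t},y_{\le t})$ for all $t$.

\begin{assumption}[Observed loss]\label{ass:obs}
The loss $f(x,y)$ is a function of $x$ and $o(x,y)$.
\end{assumption}

This assumption is in force throughout. It covers full information, semi-bandit feedback, and bandit feedback with any structure on the losses. Define
\[
\Reg_t=\max_{a\in\X}\sum_{s\le t}\bigl(f(x_s,y_s)-f(a,y_s)\bigr),
\qquad \Reg^*_T=\max_{0\le t\le T}\Reg_t .
\]
The \emph{minimax regret} of a class of sequences at level $\delta$ is the infimum of all $r$ such that some learner has $\Prob[\Reg_T^*>r]\le\delta$ on every sequence of the class. We denote it by $\Riid_T(\delta)$, $\Robl_T(\delta)$ and $\Rnona_T(\delta)$ for i.i.d., fixed and NONA sequences. When $\delta$ is omitted it equals $1/100$. These quantities are nondecreasing in $T$.

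The squared Hellinger distance $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ is jointly convex, and $H$ bounds the total variation distance. We also use (see \cite[Appendix~A]{FKQR})
\begin{equation}\label{eq:klh}
\KL(P\|Q)\le(2+\ln V)\,H^2(P,Q)\qquad\text{whenever }P\le VQ .
\end{equation}
For $\rho,\bar\rho\in\Delta(\Y)$, let $H_x(\rho,\bar\rho)$ be the Hellinger distance between the laws of $o(x,y)$ under $y\sim\rho$ and under $y\sim\bar\rho$. For a nonnegative measure $\mu$ on $\X$ put $H^2_\mu=\sum_x\mu(x)H_x^2$. Assumption~\ref{ass:obs} gives
\begin{equation}\label{eq:own}
|f(x,\rho)-f(x,\bar\rho)|\le H_x(\rho,\bar\rho).
\end{equation}

\subsection{Known general bounds}

The closest earlier work is that of Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS}, which builds on \cite{LS,LG,FKQR}. It uses the \emph{decision-estimation coefficient}
\[
\dec_\gamma=\sup_{\bar\rho}\ \inf_{\mu\in\Delta(\X)}\ \sup_{a,\rho}\ \bigl\{f(\mu,\rho)-f(a,\rho)-\gamma H^2_\mu(\rho,\bar\rho)\bigr\}.
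\]
With probability $1-\delta$, their learner has regret of order
\begin{equation}\label{eq:dec}
\inf_{\gamma>0}\ \bigl\{T\,\dec_\gamma+\gamma\ln(N/\delta)\bigr\}
\end{equation}
against adaptive adversaries. The accompanying lower bounds use i.i.d.\ outcomes and smaller coefficients, which are localized in \cite{FRSS} and constrained in \cite{FGH}. They match \eqref{eq:dec} only under regularity conditions. For a fixed problem and $T\to\infty$, Lattimore \cite{L22} shows that an information ratio determines the exponent of the regret. That statement is not uniform over problems whose size is comparable to the horizon.

Relations between adversaries are also known in competitive analysis \cite{BBKTW}. There the requests are fully observed and the guarantees are multiplicative.

\subsection{A motivating example}

Neither side of the theory above is tight. Consider the following problem $\cG(J,M)$. There is a \emph{safe} action with constant loss $1/2$. The other actions are the pairs $(i,m)\in[J]\times[M]$, where $i$ is called the \emph{group}. The outcomes are the pairs $(j,m')\in[J]\times\{0,\dots,M\}$, and
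\[
f\bigl((i,m),(j,m')\bigr)=
\begin{cases}
1/2&\text{if }i>j,\\
0&\text{if }(i,m)=(j,m'),\\
1&\text{otherwise.}
\end{cases}
\]
The learner sees its own loss and the index $j$. For $J=1$ this is a sparse bandit problem of the kind studied in \cite{BCL}.

\begin{proposition}\label{prop:example}
Let $L\ge2$ be an integer, $M=L^2$ and $T=L^4$.
\begin{enumerate}
\item In $\cG(L,M)$ we have $\Riid_T=O(\sqrt T\ln^2T)$, whereas $\Robl_T\ge T^{3/4}/4$.
\item In $\cG(1,M)$ we have $\Rnona_T=O(\sqrt T\ln^2T)$, whereas $\inf_\gamma\{T\dec_\gamma+\gamma\}\ge T^{3/4}/8$.
\end{enumerate}
\end{proposition}

A comparison of adversaries that loses only logarithms can therefore pass neither through i.i.d.\ instances nor through \eqref{eq:dec}.

\section{Degrees of anticipation}

We interpolate between the two types of adversaries of \cite{PX} by counting how much each outcome reveals about the randomness of its own round.

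\begin{definition}
The \emph{anticipation} of a sequence $y_1,\dots,y_T$ is the sum of conditional mutual informations
\[
\cI=\sum_{t=1}^T I(\xi_t;y_t\mid\xi_{<t},y_{<t}).
\]
We write $\Rant_T(B)$ for the minimax regret, at level $1/100$, of the sequences with $\cI\le B$.
\end{definition}

This is a directed information \cite{Massey}. Mutual information plays a similar role in adaptive data analysis \cite{RZ}. The following cases indicate the scale.

\begin{enumerate}
\item A sequence is NONA exactly when $\cI=0$. Thus $B=0$ corresponds to weak learners, and $B=\infty$ to strong learners.
\item An adaptive adversary that also reads one bit of $\xi_t$, of its own choice, in each of $m$ prescribed rounds has $\cI\le m\ln2$.
\item A best response $y_t\in\arg\max_yf(x_t,y)$ has $\cI\le T\ln N$. Against a deterministic learner it has $\cI=0$.
\item If $\{y_t\}$ is produced by a second learner with randomness $\xi'_t$, and the pairs $(\xi_t,\xi_t')$ are independent over $t$, then $\cI\le\sum_tI(\xi_t;\xi_t')$.
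\end{enumerate}

\section{Warmup: Full information}\label{sec:warm}

When $o(x,y)=y$, the cost of anticipation separates from the cost of learning and is given by a one-round game. For $\gamma\ge0$ let
\[
\kappa_\gamma=\sup_{p\in\Delta(\X)}\ \inf_{\mu\in\Delta(\X)}\ \sup_Q\ \bigl\{\E_Q[f(x,y)-f(p,y)]-\gamma I_Q(x;y)\bigr\},
\]
where $Q$ ranges over the laws of $(x,y)$ with $x\sim\mu$.

\begin{theorem}\label{thm:full}
Assume full information and let $0<B\le\infty$. Let $V$ be the minimax value of $\E\,\Reg_T$ over the sequences with $\cI\le B$. Then, with the convention $0\cdot\infty=0$,
\[
0\le V-\inf_{\gamma\ge0}\{T\kappa_\gamma+\gamma B\}\le\sqrt{T\ln N/2}.
\]
\end{theorem}

For $B=\infty$ the leading term is $T\kappa_0$, where $\kappa_0=\max_p\min_x\max_y\,(f(x,y)-f(p,y))$. So a strong learner with sublinear regret exists exactly when every mixture of actions is dominated by a single action, which is Fan's convexity condition \cite{Fan}. A learner that plays only vertices of a polytope typically violates it, as in the counterexample of \cite{PX}.

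\section{Partial feedback: From oblivious to anticipatory adversaries}\label{sec:main}

We pass from one adversary to another through a game that involves no randomness at all.

\subsection{The forecast game}

\begin{definition}
In round $t$ of the \emph{forecast game} with budget $b>0$, nature announces a forecast $\bar\rho_t\in\Delta(\Y)$, and then the player chooses $\mu_t\in\Delta(\X)$. After $T$ rounds the player pays
\[
\max\Bigl\{\sum_{s\le t}\bigl(f(\mu_s,\bar\rho_s)-f(a,\rho_s)\bigr)\ :\ 0\le t\le T,\ a\in\X,\ \rho_s\in\Delta(\Y),\ \sum_{s\le t}H^2_{\mu_s}(\rho_s,\bar\rho_s)\le b\Bigr\}.
\]
The value $D_T(b)$ is the infimum over deterministic strategies of the largest payment.
\end{definition}

The player knows the distribution of the current outcome. It must nevertheless explore, because it is compared with the best action under every alternative that its exploration has not ruled out. This is a sequential form of the constrained coefficient of \cite{FGH}, in which the reference changes over time and all rounds share one budget.

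\subsection{From learners to forecast play}

We first record what a regret guarantee says about a learner that is run on outcomes sampled from forecasts.

\begin{definition}
A learner is \emph{$(R,h)$-sound} for $n$ rounds if the following holds for all $a\in\X$ and all $\bar\sigma_i,\sigma_i\in\Delta(\Y)$, $i\in[n]$. When the learner is run on independent outcomes $y_i\sim\bar\sigma_i$, the event
\begin{equation}\label{eq:sound}
\exists\,m\le n:\qquad\sum_{i\le m}H^2_{x_i}(\sigma_i,\bar\sigma_i)\le h
\quad\text{and}\quad
\sum_{i\le m}\bigl(f(x_i,\bar\sigma_i)-f(a,\sigma_i)\bigr)>R
\end{equation}
has probability at most $1/20$.
\end{definition}

\begin{lemma}\label{lem:sound}
A learner is $(r+5\sqrt n+\sqrt{nh},\,h)$-sound for $n$ rounds in each of these cases:
\begin{enumerate}
\item $\Prob[\Reg_n^*>r]\le1/100$ on all fixed sequences, and $h=10^{-4}$;
\item $\Prob[\Reg_n^*>r]\le1/100$ on all sequences with $\cI\le B$, and $h=B/(2+\ln n)$.
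\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:branch} turns a sound learner into a strategy for the forecast game. It simulates copies of the learner, which make one step per block of $\ell$ rounds. All expectations are over the simulation. Hence the phases and the outputs $\mu_t$ are deterministic functions of the forecasts.

\begin{algorithm}[ht]
\caption{Forecast Play via Branching Copies}\label{alg:branch}
\begin{algorithmic}[1]
\REQUIRE an $(R,h)$-sound learner $\cL$ with $R\ge1$ and $h>0$, a block length $\ell$
\ENSURE distributions $\mu_1,\dots,\mu_T$
\STATE start a phase with one fresh copy of $\cL$
\FOR{block $i=1,2,\dots$}
\STATE $\pi_i(x)\leftarrow$ expected number of living copies whose next action is $x$
\FOR{each round $t$ of the block}
\STATE receive $\bar\rho_t$; set $\mu_t\leftarrow\pi_i/15$ and add the missing mass to a minimizer of $f(\cdot,\bar\rho_t)$
\ENDFOR
\STATE $\bar\sigma_i\leftarrow$ average forecast of the block; \ $\phi_i\leftarrow\min_xf(x,\bar\sigma_i)$; \ $c_i(x)\leftarrow f(x,\bar\sigma_i)-\phi_i$
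\STATE each copy plays its action $x$, sees $o(x,y)$ for an independent $y\sim\bar\sigma_i$, and is charged $c_i(x)$
\STATE each copy whose total charge exceeds $4R$ dies and is replaced by two fresh copies
\IF{the expected number of deaths in this phase is at least $1$}
\STATE discard all copies and start a new phase with one fresh copy
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:branch}
If $\cL$ is $(R,h)$-sound for $n\ge T/\ell$ rounds, with $R\ge1$ and $h>0$, then Algorithm~\ref{alg:branch} is well defined and shows that
\[
D_T(\ell h/150)\le3\ell R .
\]
\end{proposition}

\begin{remark}[The role of branching]
The charge is what a copy spends on exploration. A sound copy can usually afford a charge of $4R$ only if the comparator has fallen $3R$ behind the benchmark $\sum_i\phi_i$, and a fresh copy started at that moment preserves most of this lead. With one child per death, a rare lineage could incur a large expected charge and still prove nothing. With two children, a large expected charge forces a large population of descendants, and some of them must be trustworthy. Splitting is familiar from rare-event simulation and from \cite{AV}. Here it is the copies that overspend which split.
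\end{remark}

\subsection{From forecast play to learners}

Let
\[
\lambda=\ln\bigl(4N(1+\lceil\log_2T\rceil)\bigr).
\]

\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item If $b\ge4(\lambda+\ln(1/\delta))$, then $\Rnona_T(\delta)\le D_T(b)+\sqrt{Tb}$.
\item If $b\ge400(\lambda+B)$, then $\Rant_T(B)\le D_T(b)+\sqrt{Tb}$.
\end{enumerate}
\end{proposition}

The proof uses the minimax theorem to fix the adversary, as in \cite{BDKP}, and takes the resulting predictive distributions as forecasts. Its estimators are a variant of those in exploration by optimization \cite{LS,FRSS}.

\subsection{The reduction and the characterization}

The two propositions combine to give our main results. In both theorems $C$ is a universal constant, $B\ge0$ is arbitrary, and $k=\lceil\lambda+B\rceil$.

\begin{theorem}\label{thm:main}
For every problem satisfying Assumption~\ref{ass:obs} and every $T$,
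\[
\max\bigl\{\Rant_T(B),\ \Rnona_T(e^{-B})\bigr\}\ \le\ C\Bigl(k\,\Robl_{\lceil T/k\rceil}+\sqrt{kT}\Bigr).
\]
In particular, $\Robl_T\le\Rnona_T=O\bigl(\lambda\Robl_T+\sqrt{\lambda T}\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:char}
For every problem satisfying Assumption~\ref{ass:obs} and every $T$,
\[
\Rant_T(B)\ \le\ D_T(400k)+20\sqrt{kT}\ \le\ C\ln(NT)\bigl(\Rant_T(B)+\sqrt{kT}\bigr).
\]
\end{theorem}

We comment on the strength and the limits of these statements.

\begin{enumerate}
\item If $\Robl_n\le c\,n^\alpha$ for all $n$, with $c\ge1$ and $1/2\le\alpha<1$, then Theorem~\ref{thm:main} gives regret $O(c\,k^{1-\alpha}T^\alpha)$. Every sublinear budget of anticipation is then compatible with sublinear regret.

\item For $N$-armed bandits, $\Robl_n=O(\sqrt{Nn\ln N})$, while the regret at level $\delta$ is $\Omega(\sqrt{NT\ln(1/\delta)})$ for $T$ large enough \cite{GL}. So the dependence on $k$ cannot be improved in general.

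\item A guarantee at the final round suffices if it holds with high probability. Suppose $\Prob[\Reg_n>r]\le1/(200n)$ on all fixed sequences. Fix $y_1,\dots,y_m$ and continue it with independent uniform draws from these $m$ outcomes. The regret against the best action for $y_1,\dots,y_m$ then has nonnegative drift. By Azuma's inequality it falls by more than $2\sqrt n$ with probability at most $e^{-2}$. Hence $\Prob[\Reg_m>r+2\sqrt n]\le1/(100n)$, and a union bound gives $\Robl_n\le r+2\sqrt n$.

\item The proof does not cover learners for which only the expectation of the signed regret is bounded, or problems in which the loss is unobserved. It does not preserve computational efficiency, and we have not optimized the constants.
\end{enumerate}

\appendix

\section{Proofs}\label{app:proofs}

We use Azuma's inequality in its maximal form. If each of the $n$ increments of a martingale started at $0$ lies in a predictable interval of length $w$, then the martingale ever exceeds $u$ with probability at most $\exp(-2u^2/(nw^2))$.

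\subsection{Proofs from Section~\ref{sec:warm}}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Exponential weighting gives distributions $p_t$, determined by $y_{<t}$, with
\[
\sum_tf(p_t,y_t)\le\min_a\sum_tf(a,y_t)+\sqrt{T\ln N/2}
\]
on every sequence \cite[Theorem~2.2]{CBL}. Fix $\gamma\ge0$ and $\varepsilon>0$. Draw $x_t$ from a distribution $\mu$ that is $\varepsilon$-optimal for $p_t$ in the definition of $\kappa_\gamma$. By data processing,
\[
\E[f(x_t,y_t)-f(p_t,y_t)]\le\kappa_\gamma+\varepsilon+\gamma I(\xi_t;y_t\mid\xi_{<t},y_{<t}).
\]
Summing over $t$ gives the upper bound.

For the lower bound fix a learner, $\gamma\ge0$ and an $\varepsilon$-optimal $p$. In round $t$ the adversary computes the conditional law $\mu$ of $x_t$ given the past, takes an optimal $Q$ for $(p,\mu)$, and draws $y_t\sim Q(\cdot\mid x_t)$. The best action does at least as well as $p$, so
\begin{equation}\label{eq:fulllow}
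\E\,\Reg_T\ge T(\kappa_\gamma-\varepsilon)+\gamma\cI .
\end{equation}
For $B=\infty$ take $\gamma=0$. Otherwise let $v(B')$ be the supremum of $\E\,\Reg_T$ over the sequences with $\cI\le B'$. The terms of $\cI$ equal $I(\xi_t;\xi_{<t},y_{\le t})$ and are therefore convex under mixing of sequences. Hence $v$ is concave and nondecreasing. Let $\gamma\ge0$ be a supergradient of $v$ at $B$. For the sequence in \eqref{eq:fulllow} we obtain
\[
v(B)\ge v(\cI)-\gamma(\cI-B)\ge T(\kappa_\gamma-\varepsilon)+\gamma B. \qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Fix $a$ and the two sequences of distributions. Put $H_i=H_{x_i}(\sigma_i,\bar\sigma_i)$ and $S_m=\sum_{i\le m}H_i^2$. Let $F$ be the event \eqref{eq:sound} with $R=r+5\sqrt n+\sqrt{nh}$. Let $\bar P$ be the law of the actions and the feedback under $y_i\sim\bar\sigma_i$. Note that $F$ does not depend on the feedback of rounds with $S_i>h$, and that $S_m\le h$ implies $\sum_{i\le m}H_i\le\sqrt{nh}$.

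(i) Run the learner on independent outcomes $y_i\sim\sigma_i$. This is a mixture of fixed sequences, so $\Reg_n^*\le r$ except with probability $1/100$. By Azuma's inequality, except with probability $e^{-8}$,
\[
\sum_{i\le m}\bigl(f(x_i,\sigma_i)-f(a,\sigma_i)\bigr)\le\Reg_m+4\sqrt n\qquad\text{for all }m\le n .
\]
Together with \eqref{eq:own}, this shows that $F$ has probability at most $2/100$ in this run. It has the same probability under the law $P'$ in which the feedback is generated from $\sigma_i$ while $S_i\le h$, and from $\bar\sigma_i$ afterwards.

We compare $P'$ with $\bar P$ through the affinity $1-H^2/2$. We claim that after any history with $S_m\le h$, the two laws of the remaining play have affinity at least $1-(h-S_m)/2$. This follows by backward induction. The next action has the same law in both. If it makes $S_{m+1}>h$, the remaining laws coincide. Otherwise their affinity is at least
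\[
\Bigl(1-\frac{H_{m+1}^2}2\Bigr)\Bigl(1-\frac{h-S_{m+1}}2\Bigr)\ge1-\frac{h-S_m}2 .
\]
Thus $H^2(P',\bar P)\le h$, and $\bar P[F]\le2/100+\sqrt h=3/100$.

(ii) Put $\sigma_i'=(1-1/n)\sigma_i+\bar\sigma_i/n$, and consider the following anticipatory adversary. It sees $x_i$ and computes $S_i$. If $S_i\le h$, it draws a feedback value from the law of $o(x_i,y)$ under $y\sim\bar\sigma_i$, and then draws $y_i$ from $\sigma_i'$ conditioned on producing this value. If $S_i>h$, it draws $y_i\sim\sigma'_i$.

In the first case, the divergence of the conditional law of $y_i$ from $\sigma_i'$ equals the divergence between the two feedback laws. By \eqref{eq:klh} and convexity it is at most $(2+\ln n)H_i^2$. In the second case it is zero. A mutual information is at most the mean divergence from any fixed law, so
\[
\cI\le(2+\ln n)\,\E\sum_{i:\,S_i\le h}H_i^2\le B .
\]
Hence $\Reg_n^*\le r$ except with probability $1/100$.

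While $S_i\le h$, the feedback is distributed as under $\bar P$. So $F$ has probability exactly $\bar P[F]$ against this adversary. In these rounds, given the past and $x_i$, the loss $f(x_i,y_i)$ has mean $f(x_i,\bar\sigma_i)$ by Assumption~\ref{ass:obs}. The conditional law of $y_i$ is within $H_i$ of $\sigma'_i$ in total variation, so $f(a,y_i)$ has mean at most $f(a,\sigma_i)+1/n+H_i$. By Azuma's inequality, except with probability $e^{-8}$, every $m$ with $S_m\le h$ satisfies
\[
\sum_{i\le m}\bigl(f(x_i,\bar\sigma_i)-f(a,\sigma_i)\bigr)\le\Reg_m+4\sqrt n+1+\sqrt{nh}.
\]
Therefore $\bar P[F]\le2/100$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:branch}]
Fix the forecasts. The phases are then fixed intervals of blocks.

\emph{Step 1: the size of a phase.} Let $d_i$ be the expected number of deaths in a given phase up to and including block $i$. For every block $i$ of the phase we have $d_{i-1}<1$. Each death adds one to the population, so $\pi_i$ has mass $1+d_{i-1}<2$. Moreover, $\pi_i$ depends only on earlier blocks. Thus the algorithm is well defined.

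The expected number of copies that play in the phase up to block $i$ is $1+2d_{i-1}<3$. Each copy is charged at most $4R+1\le5R$. So in every phase, complete or not,
\begin{equation}\label{eq:cost}
\sum_i\langle\pi_i,c_i\rangle\le15R .
\end{equation}

\emph{Step 2: passing to blocks.} Fix $t$, $a$ and $\rho_1,\dots,\rho_t$ with $\sum_{s\le t}H^2_{\mu_s}(\rho_s,\bar\rho_s)\le\ell h/150$. Let $m\le n$ be the number of complete blocks up to round $t$. From now on we consider only these blocks. Let $\sigma_i$ be the average of the $\rho_s$ in block $i$. Since $\mu_s\ge\pi_i/15$ there, joint convexity gives
\begin{equation}\label{eq:budget}
\sum_{i\le m}H^2_{\pi_i}(\sigma_i,\bar\sigma_i)\le h/10 .
\end{equation}
Define
\[
\Lambda(u,v)=\sum_{i=u}^v\bigl(f(a,\sigma_i)-\phi_i\bigr).
\]
The sum of $\min_xf(x,\bar\rho_s)$ over block $i$ is at most $\ell\phi_i$. Hence the sum of $f(\mu_s,\bar\rho_s)$ over the block is at most $\ell(\phi_i+\langle\pi_i,c_i\rangle/15)$, and
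\begin{equation}\label{eq:payment}
\sum_{s\le t}\bigl(f(\mu_s,\bar\rho_s)-f(a,\rho_s)\bigr)\le\ell\Bigl(\frac1{15}\sum_{i\le m}\langle\pi_i,c_i\rangle-\Lambda(1,m)\Bigr)+\ell .
\end{equation}

\emph{Step 3: few copies are bad.} Consider a copy that first plays in block $u$. Call it \emph{bad} if, after some block $v\le m$ in which it plays, its total charge exceeds $\Lambda(u,v)+R$. In terms of its actions $x_i$, this means
\[
\sum_{i=u}^v\bigl(f(x_i,\bar\sigma_i)-f(a,\sigma_i)\bigr)>R .
\]
For a bad copy, either the event \eqref{eq:sound} occurs, or the sum of $H^2_{x_i}(\sigma_i,\bar\sigma_i)$ over its blocks exceeds $h$. Given its birth, the copy is an initial part of an independent run of $\cL$ on $\bar\sigma_u,\bar\sigma_{u+1},\dots$. So the first alternative has conditional probability at most $1/20$. By \eqref{eq:budget} and Markov's inequality, the expected number of copies with the second alternative is at most $1/10$. By Step~1, the expected number of bad copies in a phase is at most
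\[
3/20+1/10=1/4 .
\]

\emph{Step 4: every phase has a floor, and a complete phase has a gain.} Fix a phase with first block $i_0$, and a block $v\le m$ of it. Consider the population after the deaths and births of block $v$, before any discarding. Its expected size is $1+d_v$. Call a member \emph{clean} if neither it nor its parent, if it has one, is bad. A bad copy spoils at most two members, namely itself or its two children. So the expected number of members that are not clean is at most $1/2$, and with positive probability there is a clean member.

Take such a member, and let $u\le v+1$ be its first block. Its charge is nonnegative, so $\Lambda(u,v)\ge-R$; for a newborn this sum is empty. If it is the initial copy of the phase, then $\Lambda(i_0,v)\ge-R$. Otherwise let $u'<u$ be the first block of its parent. The parent died after block $u-1$ with a charge above $4R$ and was not bad, so $\Lambda(u',u-1)\ge3R$. Therefore
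\begin{equation}\label{eq:gain}
\Lambda(i_0,v)\ge\Lambda(i_0,u'-1)+2R,\qquad i_0-1\le u'-1<v .
\end{equation}
The numbers $\Lambda(\cdot,\cdot)$ do not depend on the simulation, so one realization with a clean member is enough. Since $\Lambda(i_0,i_0-1)=0$, induction on $v$ gives
\begin{equation}\label{eq:floor}
\Lambda(i_0,v)\ge-R\qquad\text{for every block $v\le m$ of the phase.}
\end{equation}

Suppose that the phase ends with block $v$. Then the expected number of members other than the initial copy is at least $d_v\ge1>1/2$. With positive probability one of them is clean. So \eqref{eq:gain} applies, and with \eqref{eq:floor} it gives $\Lambda(i_0,v)\ge R$.

\emph{Step 5: summation.} Let $q$ be the number of phases completed within the first $m$ blocks. At most one further phase has begun. By \eqref{eq:cost} and Step~4,
\[
\frac1{15}\sum_{i\le m}\langle\pi_i,c_i\rangle\le(q+1)R,\qquad\Lambda(1,m)\ge(q-1)R .
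\]
The right-hand side of \eqref{eq:payment} is therefore at most $2\ell R+\ell\le3\ell R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(i) Put $r=D_T(b)+\sqrt{Tb}$.

\emph{Step 1: fixing the adversary.} Deterministic learners and deterministic adaptive adversaries play a finite zero-sum game whose payoff is the indicator of $\Reg_T^*>r$. By Kuhn's theorem, a mixture of deterministic learners is equivalent to a learner with fresh randomness in each round. Likewise, a NONA sequence induces the same law of actions and outcomes as a mixture of deterministic adversaries. By von Neumann's theorem it suffices to find a learner with $\Prob[\Reg_T^*>r]\le\delta$ against one known mixture of adversaries.

Fix a strategy for the forecast game that pays at most $D_T(b)+1/4$. In round $t$, let $\bar\rho_t$ be the conditional law of $y_t$ given the learner's history $(x_s,o_s)_{s<t}$. The learner passes $\bar\rho_t$ to the strategy and draws $x_t$ from the answer $\mu_t$. By Assumption~\ref{ass:obs}, the terms $f(x_t,y_t)-f(\mu_t,\bar\rho_t)$ are martingale differences for the learner's history. Since $\ln(2/\delta)\le b/4$, except with probability $\delta/2$,
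\begin{equation}\label{eq:ownloss}
\sum_{s\le t}f(x_s,y_s)\le\sum_{s\le t}f(\mu_s,\bar\rho_s)+\sqrt{Tb/8}\qquad\text{for all }t\le T .
\end{equation}

\emph{Step 2: the loss of the comparator.} Fix $a\in\X$ and $\gamma\in\Gamma=\{2^j/b:0\le j\le\lceil\log_2T\rceil\}$. Let
\[
L_t^\gamma=\min_{\rho\in\Delta(\Y)}\bigl\{f(a,\rho)+\gamma H^2_{\mu_t}(\rho,\bar\rho_t)\bigr\}.
\]
For a real function $g$ of action and feedback put
\[
A_t(g,y)=\E_{x\sim\mu_t}\bigl[e^{g(x,o(x,y))}-1\bigr],\qquad
\bar A_t(g)=\E_{x\sim\mu_t,\,y\sim\bar\rho_t}\bigl[e^{-g(x,o(x,y))}-1\bigr].
\]
The identity $(\sqrt u-\sqrt v)^2=\sup_{z\in\mathbb R}\{u(1-e^z)+v(1-e^{-z})\}$ gives
\[
L_t^\gamma=\min_\rho\ \sup_g\ \E_{y\sim\rho}\bigl[f(a,y)-\gamma A_t(g,y)-\gamma\bar A_t(g)\bigr].
\]
The objective is linear in $\rho$, which ranges over a compact simplex, and concave in $g$. So we may exchange the minimum and the supremum. This yields $g_t$, determined by the learner's history, with
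\begin{equation}\label{eq:estimator}
f(a,y)\ge L_t^\gamma-\frac1{4T}+\gamma\bigl(A_t(g_t,y)+\bar A_t(g_t)\bigr)\qquad\text{for all }y\in\Y .
\end{equation}

Since $1+z\le e^z$, both processes
\[
\exp\sum_{s\le t}\bigl(g_s(x_s,o_s)-A_s(g_s,y_s)\bigr)
\qquad\text{and}\qquad
\exp\sum_{s\le t}\bigl(-g_s(x_s,o_s)-\bar A_s(g_s)\bigr)
\]
are nonnegative supermartingales. The first is one for the full history, because $x_s$ has law $\mu_s$ given the past and $y_s$. The second is one for the learner's history. By Ville's inequality, each ever exceeds $e^{b/4}$ with probability at most $e^{-b/4}\le\delta/(4N|\Gamma|)$.

Except with probability $\delta/2$, none of these $2N|\Gamma|$ processes does so. Multiplying the two processes then gives $\sum_{s\le t}(A_s(g_s,y_s)+\bar A_s(g_s))\ge-b/2$. By \eqref{eq:estimator},
\begin{equation}\label{eq:comp}
\sum_{s\le t}f(a,y_s)\ge\sum_{s\le t}L_s^\gamma-\frac{\gamma b}2-\frac14\qquad\text{for all }t\le T,\ a\in\X,\ \gamma\in\Gamma .
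\end{equation}

\emph{Step 3: choosing $\gamma$.} Fix a realization on which \eqref{eq:ownloss} and \eqref{eq:comp} hold, and fix $t$ and $a$. For $z\ge0$ let
\[
\psi(z)=\min\Bigl\{\sum_{s\le t}f(a,\rho_s):\ \sum_{s\le t}H^2_{\mu_s}(\rho_s,\bar\rho_s)\le z\Bigr\}.
\]
This function is convex and nonincreasing, with values in $[0,T]$. It therefore has a subgradient $-\gamma^*$ at $b$ with $0\le\gamma^*\le T/b$, and
\[
\sum_{s\le t}L_s^{\gamma^*}\ge\psi(b)+\gamma^*b .
\]
Let $\gamma$ be the least element of $\Gamma$ with $\gamma\ge\gamma^*$. Then $L_s^\gamma\ge L_s^{\gamma^*}$ and $\gamma b/2\le\gamma^*b+1/2$. So \eqref{eq:comp} gives $\sum_{s\le t}f(a,y_s)\ge\psi(b)-3/4$.

By the choice of the strategy, $\sum_{s\le t}f(\mu_s,\bar\rho_s)-\psi(b)\le D_T(b)+1/4$. With \eqref{eq:ownloss} and $b\ge4\lambda>8$ we conclude that
\[
\Reg_T^*\le D_T(b)+1+\sqrt{Tb/8}\le r .
\]

(ii) Since $\lambda>2$, part (i) applies with $\delta=e^{-100(B+1)}$. Use its learner. Let $P$ be the law of $(\xi_t,y_t)_{t\le T}$ for a sequence with $\cI\le B$. Let $P'$ be the law in which $y_t$ is drawn from $P(\cdot\mid\xi_{<t},y_{<t})$, independently of $\xi_t$. Then $P'$ is NONA, and $\KL(P\|P')=\cI$ by the chain rule. For the event $F=\{\Reg_T^*>r\}$, data processing gives
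\[
P[F]\ln\frac1{P'[F]}\le B+\ln2 .
\]
As $P'[F]\le\delta$, it follows that $P[F]\le1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $k\le T$, since the regret never exceeds $T$. By Proposition~\ref{prop:upper}, the left-hand side is at most $D_T(400k)+20\sqrt{kT}$. Let $n=\lceil T/k\rceil\le2T/k$ and $r>\Robl_n$. Lemma~\ref{lem:sound}(i) gives a learner that is $(r+6\sqrt n,10^{-4})$-sound for $n$ rounds. Proposition~\ref{prop:branch} with $\ell=6\cdot10^8k$ yields
\[
D_T(400k)\le3\ell(r+6\sqrt n)=O\bigl(kr+\sqrt{kT}\bigr).
\]
Now let $r$ decrease to $\Robl_n$. The last claim is the case $B=0$, because $\Rant_T(0)=\Rnona_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The first inequality is Proposition~\ref{prop:upper}(ii). For the second, let $r>\Rant_T(B)$ and
\[
h=\max\{10^{-4},\,B/(2+\ln T)\}\le k .
\]
Fixed sequences have $\cI=0$, so both parts of Lemma~\ref{lem:sound} apply. They give a learner that is $(r+6\sqrt{kT},h)$-sound for $T$ rounds. Take $\ell=\lceil60000\,k/h\rceil$. Since
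\[
k/h\le10^4(\lambda+1)+2+\ln T,
\]
we have $\ell=O(\ln(NT))$. Proposition~\ref{prop:branch} gives $D_T(400k)\le3\ell(r+6\sqrt{kT})$, which proves the claim.
\end{proof}

\subsection{Proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:example}(i)]
\emph{Fixed sequences.} Split the horizon into $L$ episodes of $L^3$ rounds. The reference sequence has outcome $(j,0)$ throughout episode $j$. Suppose that a learner guarantees regret $r<L^3/4$ at level $1/100$.

On the reference sequence the safe action is optimal in every round, and each play of the current group costs an extra $1/2$. So with probability $0.99$ there are fewer than $L^3/2$ such plays. There are $L^3$ pairs $(j,m)$. Hence one of them is played during its own episode $j$ with probability at most $0.51$.

Change the outcome in episode $j$ to this $(j,m)$. The feedback is unchanged until $(j,m)$ is played in that episode, so with probability at least $0.49$ it is not played there. In that case the learner loses at least $1/2$ in every round up to the end of episode $j$. The action $(j,m)$ loses $1/2$ per round before the episode and $0$ during it. The regret is then at least $L^3/2>r$, a contradiction.

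\emph{I.i.d.\ sequences.} Let $w_i=\Prob[j=i]$, $W_i=\Prob[j\ge i]$ and $q_{i,m}=\Prob[y=(i,m)]$. The loss of $(i,m)$ has mean $1/2+W_i/2-q_{i,m}$ and variance at most $W_i/4$.

First play the safe action for $O(\sqrt T\ln T)$ rounds and form the empirical frequencies $\hat w_i$ and $\hat W_i$. By Bernstein's inequality, with probability $1-1/T$ each of the probabilities $z$ among the $w_i$ and $W_i$ is estimated within $\max\{z,T^{-1/2}\}/10$. Keep group $i$ if
\[
\hat W_i\ge T^{-1/2}/2\qquad\text{and}\qquad\hat w_i\ge\hat W_i/3 .
\]
A kept group has $\hat W_{i+1}\le2\hat W_i/3$, so $O(\ln T)$ groups are kept. If $(i,m)$ beats the safe action by more than $T^{-1/2}$, then $w_i\ge q_{i,m}>W_i/2+T^{-1/2}$, and on the event above its group is kept. Discarding the other groups therefore costs at most $\sqrt T+1$ in expectation.

Now run UCB-V on the safe action and the kept groups. It plays an action with gap $\eta>0$ and variance $v$ only $O((v/\eta^2+1/\eta)\ln T)$ times in expectation \cite{AMS}. An action with $q_{i,m}<W_i/4$ has $\eta\ge W_i/4\ge v$, so it contributes $O(\ln T)$ to the expected sum of gaps. Each group has at most four other actions. Each of these, and the safe action, contributes at most $\min\{T\eta,O(\ln T)/\eta\}=O(\sqrt{T\ln T})$.

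The expected sum of gaps is thus $O(\sqrt T\ln^2T)$. Markov's inequality, together with Azuma's inequality for each of the $N\le T$ comparators, gives the bound on $\Riid_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}(ii)]
We drop the group index. We solve the forecast game by inverse gap weighting \cite{AL}, with a rate for each action that depends on how far it has fallen behind. Let $b\ge1$, and put
\[
\phi_t=\min_xf(x,\bar\rho_t),\quad c_t(m)=f(m,\bar\rho_t)-\phi_t,\quad C_t(m)=\sum_{s\le t}c_s(m),
\]
as well as $\varepsilon=\sqrt{b/T}$ and $S=8bM+3\sqrt{bT}$. Give action $m\in[M]$ the mass
\[
\frac{b}{(C_t(m)+S)(c_t(m)+2\varepsilon)},
\]
and add the rest to a minimizer of $f(\cdot,\bar\rho_t)$.

Since $c_t(m)\ge1/2-\bar\rho_t(m)$, at most three actions $m$ have $c_t(m)<1/4$. So the masses above sum to at most $4bM/S+3b/(2\varepsilon S)\le1$. Splitting the actions in the same way,
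\[
\sum_t\bigl(f(\mu_t,\bar\rho_t)-\phi_t\bigr)\le\frac{3bT}S+\sum_{m,t}\frac{4b\,c_t(m)}{C_t(m)+S}\le\sqrt{bT}+4bM\ln(1+T).
\]
For $s\le t$, inequality \eqref{eq:own} and the AM--GM inequality give
\[
f(m,\bar\rho_s)-f(m,\rho_s)\le\frac{c_s(m)+2\varepsilon}2+\frac{H_m^2(\rho_s,\bar\rho_s)}{2(c_s(m)+2\varepsilon)}
\le\frac{c_s(m)}2+\varepsilon+\frac{C_t(m)+S}{2b}H^2_{\mu_s}(\rho_s,\bar\rho_s).
\]
Under the budget $b$ these terms sum to at most $C_t(m)+T\varepsilon+S/2$. Hence
\[
\sum_{s\le t}f(m,\rho_s)\ge\sum_{s\le t}\phi_s-T\varepsilon-S/2,
\]
and the same is trivially true for the safe action. So $D_T(b)=O(bM\ln T+\sqrt{bT})$. Proposition~\ref{prop:upper}(i) with $b=O(\ln T)$ gives the bound on $\Rnona_T$.

To bound $\dec_\gamma$, let $\bar\rho$ be the point mass at the outcome $0$, and let $u$ be the mass that $\mu$ puts on $[M]$. The choice $\rho=\bar\rho$ with the safe comparator gives the value $u/2$. Some $m$ has $\mu(m)\le u/M\le1/2$. The point mass at $m$, with comparator $m$, gives at least $1/4-2\gamma u/M$. Therefore $\dec_\gamma\ge\min\{1/8,M/(32\gamma)\}$, and
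\[
T\dec_\gamma+\gamma\ge\min\bigl\{T/8,\sqrt{TM/8}\bigr\}\ge T^{3/4}/8. \qedhere
\]
\end{proof}

\section{Application: Robust optimization with correlated randomness}\label{app:ro}

Let $\X$ and $\U$ be finite, for example the feasible sets of two integer programs, and let $f:\X\times\U\to[0,1]$. The randomized robust problem of \cite{PX} is
\[
\min_{\mu\in\Delta(\X)}\ \max_{u\in\U}\ f(\mu,u).
\]
There it is solved by two weak learners with independent randomness. Theorem~\ref{thm:main} relaxes both requirements. The primal player has loss $f$ and the dual player has loss $1-f$. Each of them observes at least the value $f(x_t,u_t)$.

\begin{corollary}
Suppose that both players' problems satisfy $\Robl_n\le c\sqrt n$ for all $n$, where $c\ge1$. For all $T$ and $B\ge0$ there are two learners with the following property. Let their random inputs $(\xi_t,\xi'_t)$ be independent over $t$, with $\sum_tI(\xi_t;\xi_t')\le B$. Then with probability at least $0.98$, the empirical distribution $\bar\mu$ of $x_1,\dots,x_T$ satisfies
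\[
\max_uf(\bar\mu,u)-\min_\mu\max_uf(\mu,u)=O\Biggl(c\sqrt{\frac{B+\ln(|\X||\U|)+\ln\ln(3T)}{T}}\Biggr).
\]
\end{corollary}

\begin{proof}
Each player's sequence has anticipation at most $B$ with respect to the other player. Take the learners of Theorem~\ref{thm:main}, and let $k$ be the larger of their two parameters. With probability at least $0.98$, both regrets are $O(c\sqrt{kT})$. Their sum equals
\[
T\max_uf(\bar\mu,u)-\min_x\sum_tf(x,u_t),
\]
and the subtracted term is at most $T\min_\mu\max_uf(\mu,u)$.
\end{proof}

\end{document}
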